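# Which Networks Preserve Structural Properties? A Classification of Booking-Limit and Assemble-to-Order Models with Time-Varying Prices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic booking-limit and assemble-to-order models are convex on every network, but monotone optimal policies are known only for special networks such as the generalized M-system. We determine how far such results can go. We consider connected networks with 0–1 resource requirements, divisible quantities, independent finitely valued demands, and prices and distributions that may change over time. The booking-limit model has three cases. If the graph joining products that share a resource is bipartite, the value function is $L^\natural$-concave after sign changes, and optimal limits are monotone with limited sensitivity. If the graph is not bipartite but no resource serves three products, limited sensitivity survives and monotonicity fails. If some resource serves three products, optimal policies are arbitrary: every continuous function that satisfies one accounting identity is approximately an optimal booking limit, up to a constant, on a prescribed bounded range of capacities around a suitable base point. With enough fare classes, every concave function is a value function in the same sense, up to an affine term. For assemble-to-order systems with random supply capacity, order-up-to levels are likewise arbitrary as soon as two distinct products each use more than one component. The proofs rest on a technique that uses random truncation to build prescribed value functions on a fixed network.

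## 1. Introduction

The structure of an optimal policy is usually established by finding a property that the optimality equation carries from one period to the next. In network models, convexity often has this feature, whereas the stronger properties that give comparative statics rarely do. A representative case is the booking-limit model

$$V_t(x)=\max_{u\ge 0,\;Au\le x}E\big[p_t\cdot(u\wedge D_t)+V_{t+1}\big(x-A(u\wedge D_t)\big)\big],\qquad V_{T+1}=0. \tag{1}$$

Here $x\in\mathbb R^m_+$ lists the remaining capacities, $A\in\{0,1\}^{m\times n}$ records the resources used by each product, $p_t$ is the fare vector, and the booking limits $u$ are truncated by the random demands $D_t$.

Chen, Gao, and Pang (2018) proved that $V_t$ is concave for every $A$ when demands are independent, although the objective in (1) need not be concave in $u$. They obtained much more for the *generalized M-system*, which has one local product for each resource and one product that uses all resources. There $V_t$ is $L^\natural$-concave, and optimal limits are monotone with limited sensitivity. They proved a parallel pair of results for assemble-to-order (ATO) systems with random supply capacity. These results leave open whether other networks have a structure that a suitable notion of convexity would reveal.

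We answer this question for models whose fares and demand distributions may vary by period. Call two products *adjacent* if they share a resource, and assume that the resulting *conflict graph* is connected, since otherwise the problem decomposes.

| Network | Optimal booking limits |
|---|---|
| Bipartite conflict graph | Monotone, with limited sensitivity |
| Not bipartite; each resource serves at most two products | Limited sensitivity; no monotonicity for any pair of products |
| Some resource serves at least three products | Arbitrary, in the approximate sense of Theorem 3 |

The last row is our main result. On one fixed network, which can have as few as two resources and three products, the optimal limit of a product can follow any prescribed continuous curve as the bookings of a product with a different itinerary accumulate. The same happens when demand is observed before it is accepted, provided that three distinct itineraries share a resource. In ATO systems, it happens in every connected system that is not a generalized M-system or part of one.

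### 1.1. Related Literature

Three streams of work are relevant.

The first concerns truncated decisions. Chen et al. (2018) and Feng and Shanthikumar (2018) give convex reformulations. Chen and Gao (2019) and Feng et al. (2019) allow positive dependence, and Fatkhullin et al. (2024) study algorithms that exploit hidden convexity. Model (1) is the continuous relaxation of the multistage model of Chen and Homem-de-Mello (2010).

The second seeks comparative statics on networks; see Chen and Li (2021) for a survey of the tools. Morton (2006) treats stochastic revenue management with two resources and deterministic models with more. Sayah and Irnich (2019) treat two substitutable resources. For ATO systems, Nadar et al. (2014) analyze generalized M-systems and Yu et al. analyze generalized W-systems. Zipkin (2016) and Doğru et al. (2017) find discrete convexity in static problems with special bills of materials. For deterministic flows, Gale and Politof (1981) and Granot and Veinott (1985) relate substitutes and complements to the topology of the graph. We are not aware of a classification of networks for the stochastic dynamic models considered here.

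The third shows that a class of models can exhibit any behavior. Examples are Debreu (1974) for excess demand, Boldrin and Montrucchio (1986) for concave dynamic programs, and De Loera and Onn (2006) for transportation problems. Those constructions choose a nonlinear objective or enlarge the dimension. In ours, rewards are linear and the state space is fixed.

We borrow several ideas. Lemma 1 is a special case of the transformation of Chen et al. (2018). Theorem 1 combines it with the familiar behavior of systems with two variables per inequality (Hochbaum et al. 1993) and with a contraction inequality of the kind used by Bénilan and Crandall (1991). Generating the rational numbers by repeated elimination goes back to von Staudt and underlies Mnëv (1988).

### 1.2. Our Contribution

Our main contribution is a realization technique, which serves as a converse to preservation theorems. It shows that the directions of the kinks of value functions obey a simple substitution rule, and that available kinks can be assembled into prescribed functions. This reduces the classification to linear algebra. On the positive side, we extend $L^\natural$-concavity from the generalized M-system, whose conflict graph is a star, to all bipartite conflict graphs.

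Section 2 develops the preservation and realization results. Sections 3–5 apply them to booking limits, sequential requests, and ATO systems. Section 6 concludes, and the appendix contains three algebraic proofs.

Monotonicity is understood in the weak sense. We write $|\cdot|$ for the maximum norm, $e$ for the all-ones vector, and $e_j$ for the unit vectors. The symbols $\wedge$, $\vee$, and $\circ$ denote the componentwise minimum, maximum, and product. For an index set $B$, the vector $u^B\in\mathbb R^n$ equals $u$ on $B$ and zero elsewhere. The matrix $A$ has rows $a^i$ and columns $A_j$, all nonzero, and its column space is $\mathcal X$. A function $W$, set to $-\infty$ outside its domain, is $L^\natural$-concave if

$$W((y+\omega e)\wedge y')+W(y\vee(y'-\omega e))\ge W(y)+W(y')\quad\text{for all } y,y' \text{ and } \omega\ge0.$$

## 2. Preservation Properties and Realization Technique

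### 2.1. Transformation

An *instance* on $A$ consists of a horizon $T$, fares $p_t\ge0$, and demands $D_t\ge0$. The demands take finitely many values and are independent across products and periods. We write $\bar d$ for the componentwise largest value of a demand vector, and without loss we restrict limits to $u\le\bar d$.

It is convenient to track bookings instead of capacities. Fix $C\in\mathbb R^m$ and put

$$\Omega=\{y\in\mathbb R^n:Ay\le C\},\qquad W_t(y)=V_t(C-Ay).$$

A period with data $(p,D)$ maps the continuation value $W$ to

$$(\mathcal TW)(y)=\max\big\{E[p\cdot(u\wedge D)+W(y+u\wedge D)]:0\le u\le\bar d,\ y+u\in\Omega\big\}. \tag{2}$$

We call $z=y+u$ the vector of *cumulative limits*, and write $Z_t(y)$ for the set of optimal ones in period $t$.

**Lemma 1.** *Let $W$ be concave and continuous on $\Omega$. Then $(\mathcal TW)(y)$ is the optimal value of*

$$\begin{aligned}\max\quad&E[p\cdot(z(D)-y)+W(z(D))]\\ \text{s.t.}\quad&z(d)=(z_1(d_1),\dots,z_n(d_n))\in\Omega,\quad 0\le z(d)-y\le d\qquad\forall d\in\operatorname{Supp}(D).\end{aligned} \tag{3}$$

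*If $z(\cdot)$ solves (3), then $z(\bar d)$ is an optimal cumulative limit. If $z$ is an optimal cumulative limit, then $d\mapsto z\wedge(y+d)$ solves (3).*

**Proof.** Every feasible $u$ gives the feasible solution $z(d)=y+u\wedge d$, with the same value.

Conversely, let $z(\cdot)$ solve (3), and fix all its components except the $j$th. By independence, the objective is $E[\pi(z_j(D_j))]$ for one concave function $\pi$. The constraints read $z_j(d_j)\in I\cap[y_j,y_j+d_j]$, where the interval $I$ contains $y_j$ and does not depend on $d_j$. Thus $z_j(\bar d_j)$ maximizes $\pi$ on the largest of these intervals. By concavity, $z_j(\bar d_j)\wedge(y_j+d_j)$ maximizes it on the interval for $d_j$. Making this replacement for each $j$ in turn gives an optimal solution of the form $y+u\wedge d$, with $y+u=z(\bar d)$. Q.E.D.

By induction, (3) is equivalent to a linear program. Each $W_t$ is therefore concave and piecewise linear with finitely many pieces, and hence Lipschitz. It is also decreasing, because extra capacity can be left unused.

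### 2.2. Preservation of Structural Properties

**Theorem 1 (Preservation).** *Suppose that each resource serves at most two products. Consider any instance, any $y,y'\in\Omega$, and any $z\in Z_t(y)$.*

(a) *There is $\hat z\in Z_t(y')$ with $|\hat z-z|\le|y'-y|$.*

(b) *Suppose also that the conflict graph is bipartite, and let $\sigma\in\{-1,1\}^n$ give opposite signs to adjacent products. Then $v\mapsto W_t(\sigma\circ v)$ is $L^\natural$-concave. If $0\le\sigma\circ(y'-y)\le\omega e$, there is $\hat z\in Z_t(y')$ with $0\le\sigma\circ(\hat z-z)\le\omega e$.*

**Proof.** Let $\theta:\mathbb R\to\mathbb R$ satisfy $\theta(0)=0$, with both $\theta(s)$ and $s-\theta(s)$ increasing. For part (a), take $\sigma=e$ and require $\theta$ to be odd. Define $\Theta(v)_j=\sigma_j\theta(\sigma_jv_j)$. For vectors $v,v'$ and adjacent products $j,k$, the numbers

$$\Theta(v)_j,\qquad\Theta(v)_j-\Theta(v')_j,\qquad\Theta(v)_j+\Theta(v)_k$$

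lie between zero and, respectively, $v_j$, $v_j-v'_j$, and $v_j+v_k$. For the third number, note that in both parts it equals $\sigma_j[\theta(\sigma_jv_j)-\theta(-\sigma_jv_k)]$.

Put $\Delta=\Theta(y'-y)$. We show by backward induction that

$$W_t(y+\Delta)+W_t(y'-\Delta)\ge W_t(y)+W_t(y'). \tag{4}$$

The bounds above place $y+\Delta$ and $y'-\Delta$ in $\Omega$, so (4) holds for $t=T+1$. For $t\le T$, let $z(\cdot)$ and $z'(\cdot)$ solve (3) at $y$ and $y'$, and put $\Delta(d)=\Theta(z'(d)-z(d))$. The $j$th component of $\Delta(d)$ depends only on $d_j$. Consider the pairs

$$(y+\Delta,\ z(\cdot)+\Delta(\cdot)),\qquad(y'-\Delta,\ z'(\cdot)-\Delta(\cdot)).$$

At either pair, each linear form constrained in (3) lies between its values at the two original pairs. Both pairs are therefore feasible. The sum of their current revenues is unchanged, and by induction the sum of their continuation values does not decrease. This proves (4).

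In part (b), the choice $\theta(s)=s\wedge\omega$ turns (4) into $L^\natural$-concavity.

Now suppose that $\Delta=y'-y$, and start from $z(d)=z\wedge(y+d)$. The new pairs are feasible at $y'$ and $y$, and their total value is at least $W_t(y')+W_t(y)$. Both are thus optimal. By Lemma 1,

$$\hat z=z+\Theta(z'(\bar d)-z)\in Z_t(y').$$

For (a), let $\theta$ be the projection onto $[-|y'-y|,|y'-y|]$. For (b), let it be the projection onto $[0,\omega]$. Q.E.D.

### 2.3. Realization

We now build instances backward in time, adding periods at the front. Fix $C_i=\|a^i\|_2$, and let $\mathcal W$ be the set of functions obtained from zero by finitely many operators (2).

A function $W\in\mathcal W$ has a *kink with normal* $\nu\ne0$ at $z\in\operatorname{int}\Omega$ if it is nondifferentiable at all points of the hyperplane $\nu\cdot(y-z)=0$ near $z$. We use two elementary facts.

- Adding a concave function cannot remove a kink.
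- At almost every point $z'$ of this piece of hyperplane, $W(z'+v)$ is an affine function minus $\alpha|\nu\cdot v|$ for small $v$, with $\alpha>0$. We call such points *simple*.

The second fact holds because $W$ is affine on the cells of a finite arrangement of hyperplanes.

We say that $W'$ *extends* $W$ if it is obtained from $W$ by adding periods and every kink normal of $W$ is a kink normal of $W'$. Define

$$N=\{\nu\neq0:\text{every }W\in\mathcal W\text{ has an extension with a kink of normal }\nu\},$$

and let $\bar N$ be its closure. The set $\bar N$ is closed under scalar multiplication. By successive extensions, any finitely many members of $N$ can be made normals of one function.

**Lemma 2.** *Let $W\in\mathcal W$.*

(a) *If $P(D=0)>0$, then $\mathcal TW$ extends $W$.*

(b) *For any demand vector $D$, adding one period for each component of $D$, with suitable fares, gives a function equal to $\text{const}+E[W(y+D)]$ whenever $[y,y+\bar d]\subseteq\Omega$. We call this a forced sale of $D$.*

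(c) *For any bounded set $Q$, there are a vector $s$ with $Q-s\subseteq\operatorname{int}\Omega$ and an extension of $W$ equal to $\text{const}+W(y+s)$ on $\Omega-s$.*

(d) *Every row of $A$ belongs to $N$.*

**Proof.** (a) In (3) we must have $z(0)=y$. Hence $\mathcal TW-P(D=0)W$ is a partial maximum of a jointly concave function over a convex set, and is concave. All kinks of $W$ therefore remain.

(b) If only product $j$ has demand and its fare exceeds the Lipschitz constant of the continuation value, then $u_j=\bar d_j$ is optimal whenever it is feasible. Apply this to each product in turn.

(c) Use a forced sale of the deterministic vector $s=Me$, with $M$ large. Every kink is translated by $-s$.

(d) Let $a=a^i$ and choose $j$ with $a_j=1$. The point $z=a/\|a\|_2$ satisfies $a\cdot z=C_i$. By the Cauchy–Schwarz inequality, it strictly satisfies every constraint whose row differs from $a$.

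Add a period in which only $j$ has demand, equal to $0$ or a small $d>0$ with equal probability. Let its fare $p$ exceed the Lipschitz constant of $W$. Near $z-de_j$, the optimal limit is $u(y)=\min\{d,C_i-a\cdot y\}$, and

$$\mathcal TW=\tfrac12W+\tfrac12G,\qquad G(y)=pu(y)+W(y+u(y)e_j).$$

The function $G$ is concave, as in (a). Its slope along $e_j$ is $-p$ where $a\cdot y>C_i-d$. On the other side, that slope is at least minus the Lipschitz constant of $W$. So $\mathcal TW$ has a kink with normal $a$, and it extends $W$ by (a). Q.E.D.

The next lemma places available kinks at chosen positions with chosen weights. Independent demands also create unwanted combinations of kinks. We make these negligible by using rare demands.

**Lemma 3.** *Let $\varphi(y)=\sum_{r=1}^Kw_r|\nu^r\cdot y-c_r|$, with $w_r>0$ and $\nu^r\in N$, and let $R,\varepsilon>0$. Every $W\in\mathcal W$ has an extension $W'$ such that*

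$$W'(y^0+\delta y)=\gamma\,[L(y)-\varphi(y)-\rho(y)]\qquad\text{for }|y|\le R.$$

*Here $\delta,\gamma>0$, the points $y^0+\delta y$ lie in $\operatorname{int}\Omega$, $L$ is affine, and $\rho$ is convex and $\varepsilon$-Lipschitz.*

**Proof.** After an extension, $W$ has a kink with normal $\nu^r$ at some point $z^r$ for every $r$. Choose $j(r)$ with $\nu^r_{j(r)}\ne0$. Choose $b$ such that $s^r=z^r-b-e_{j(r)}\ge0$ for all $r$, and put $\bar s=\bigvee_rs^r$. By Lemma 2(c), after translating $W$, $b$, and the $z^r$ together, we may assume that

$$[\,b-e,\ b+\bar s+(2K+2)e\,]\subseteq\operatorname{int}\Omega.$$

All points used below lie in this box.

Apply a forced sale in which $D_j$ is uniform on $\{0,s^1_j,\dots,s^K_j\}$. The result $U$ is an extension by Lemma 2(a). Since $P(D=s^r)>0$, the function $U$ has a kink with normal $\nu^r$ at $b+e_{j(r)}$.

For almost every $y^0$ near $b$, the function $U$ is affine near $y^0$. Moreover, for each $r$, the line through $y^0$ in direction $e_{j(r)}$ meets the $r$th kink at a simple point $y^0+d_re_{j(r)}$, with $d_r$ near 1. Fix such a $y^0$, and let $\alpha_r$ be the coefficients at these simple points. Put $d'_r=d_r-\delta c_r/\nu^r_{j(r)}$. For small $\delta$ and all $|y|\le R$, the function $U(y^0+\delta y)$ is affine and

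$$U(y^0+\delta y+d'_re_{j(r)})=\text{affine}-\delta\alpha_r|\nu^r\cdot y-c_r|. \tag{5}$$

Now add $K$ forced sales. The $r$th has demand $\beta_rd'_r$ for product $j(r)$, where $\beta_r$ is Bernoulli with

$$P(\beta_r=1)/P(\beta_r=0)=\tau w_r/\alpha_r.$$

The resulting extension satisfies

$$W'(y^0+\delta y)=\text{const}+E\Big[U\Big(y^0+\delta y+\sum_r\beta_rd'_re_{j(r)}\Big)\Big].$$

Let $P_0=P(\beta=0)$ and $\gamma=P_0\tau\delta$. The outcome $\beta=0$ contributes an affine function. By (5), the outcomes with exactly one nonzero $\beta_r$ contribute an affine function minus $\gamma\varphi$. The other outcomes have total probability $P_0\,O(\tau^2)$, and each gives a concave function of $y$ with Lipschitz constant $O(\delta)$. Their contribution is $-\gamma\rho$, where $\rho$ is convex and $O(\tau)$-Lipschitz. Take $\tau$ small. Q.E.D.

We next use truncation. If each demand is either zero or large, a vector $u$ of limits produces sales $u^B$ for a random set $B$. Different sets $B$ lead to distant states, where we can place different kinks.

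For a set $J$ of products, a *gadget* is a function on $\mathbb R^n\times\mathbb R^J$ of the form

$$\Psi(y,u)=\sum_{r=1}^Kw_r\,|\nu^r\cdot(y+u^{B_r})-c_r|,\qquad w_r>0,\quad\nu^r\in N,\quad B_r\subseteq J.$$

**Lemma 4.** *Suppose that a gadget satisfies*

$$\Psi(y,u)>\Psi(y,0)+1\qquad\text{whenever }|y|\le R,\ |u|=R', \tag{6}$$

*and let $0<\varepsilon\le1/R'$. Every $W\in\mathcal W$ has an extension $\widetilde W$ such that*

$$\widetilde W(y^0+\delta y)=\gamma\Big[L(y)-\min_{|u|\le R'}(\Psi+\rho)(y,u)\Big]\qquad\text{for }|y|\le R. \tag{7}$$

*Here $y^0,\delta,\gamma,L$ are as in Lemma 3, and $\rho$ is jointly convex and $\varepsilon$-Lipschitz. Only products in $J$ have demand in the first period. For a fixed vector $u^0$, their optimal limits are exactly the vectors $\delta(u^0+u)$ with $u$ a minimizer in (7).*

**Proof.** Put $u^0_j=H^j$ for $j\in J$, where $H>\max\{1,R'\}$ is large. Let $B$ be a uniformly random subset of $J$. Let $\pi_r>0$ be the probability that $B$ agrees with $B_r$ on the support of $\nu^r$. Define

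$$\varphi(y)=\sum_r\frac{w_r}{\pi_r}\,\big|\nu^r\cdot(y-(u^0)^{B_r})-c_r\big|.$$

At the point $y+(u^0+u)^B$, the expression inside the $r$th absolute value is

$$\nu^r\cdot(y+u^B)-c_r+\nu^r\cdot\big((u^0)^B-(u^0)^{B_r}\big).$$

If $B$ agrees with $B_r$ on the support of $\nu^r$, this is the $r$th expression in $\Psi$. Otherwise its last term is a nonzero polynomial in $H$ without constant term. For large $H$, the expression then has a constant sign on the box $|y|\le R$, $|u|\le R'$. Hence, on this box,

$$E\big[\varphi(y+(u^0+u)^B)\big]=\Psi(y,u)+\text{affine}.$$

Apply Lemma 3 to $\varphi$, with radius $R+|u^0|+R'$ and tolerance $\varepsilon/2$. On the same box, we obtain

$$G(y,u):=E\big[W'(y^0+\delta y+\delta(u^0+u)^B)\big]=\gamma\,[L_0(y)+\kappa\cdot u-(\Psi+\rho)(y,u)],$$

with $L_0$ affine and $\rho$ convex and $\varepsilon$-Lipschitz. By (6),

$$(\Psi+\rho)(y,u)>(\Psi+\rho)(y,0)\qquad\text{when }|u|=R'. \tag{8}$$

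Since $W'$ is decreasing, $G(0,-R'e_j)\ge G(0,0)$. Together with (8), this gives $\kappa_j<0$.

Add a period in which each $j\in J$ has demand $0$ or $\delta(u^0_j+R')$ with equal probability, and fare $p_j=-2\gamma\kappa_j/\delta>0$. This is an extension by Lemma 2(a). The expected revenue from the limits $\delta(u^0+u)$ cancels the term $\gamma\kappa\cdot u$.

All limits in $[0,\bar d]$ are feasible at the states considered. The objective is concave in these limits, because sales are linear in them for each $B$. By (8), its maximizers over $|u|\le R'$ are interior, so they are exactly its global maximizers. Q.E.D.

**Theorem 2 (Realization).** *Let $J$ be a set of products and let $R,\varepsilon>0$.*

(a) *(Substitution rule.) If $\nu\in\bar N$, and if $\lambda^j\in\bar N$ satisfies $\lambda^j_j=1$ for each $j\in J$, then*

$$\nu-\sum_{j\in J}\nu_j\lambda^j\in\bar N. \tag{9}$$

(b) *Let $\Psi(y,u)$ be a finite sum of terms $\psi(\nu\cdot(y+u^B))$, with $\psi:\mathbb R\to\mathbb R$ convex, $\nu\in\bar N$, and $B\subseteq J$. Suppose that $\Psi\to\infty$ as $|u|\to\infty$, uniformly in $|y|\le R$. Then there are an instance, vectors $x^0,u^0$, and an affine $L$ such that, for $|y|\le R$, we have $x^0-Ay\ge0$ and*

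$$\big|V_1(x^0-Ay)-L(y)+\min_u\Psi(y,u)\big|\le\varepsilon.$$

*Every optimal first-period limit vector for $J$ at $x^0-Ay$ has the form $u^0+u$, where $u$ minimizes $\Psi(y,\cdot)$ to within $\varepsilon$.*

(c) *Let $\Lambda\subseteq\bar N$ be a subspace on which coordinate $j$ is not identically zero. Let $h:\mathbb R^n\to\mathbb R$ be continuous and invariant under translations by $\Lambda^\perp$, with $h(y+se_j)=h(y)-s$. Then there are an instance, $x^0$, and $u^0$ such that, for $|y|\le R$, every optimal first-period limit of $j$ at $x^0-Ay$ is within $\varepsilon$ of $u^0+h(y)$.*

**Proof.** (a) By continuity, it suffices to treat $\nu,\lambda^j\in N$. Let $\nu'$ be the vector in (9). We may assume that $\nu'\ne0$. Consider the gadget

$$\Psi(y,u)=(|\nu|+2)\sum_{j\in J}|\lambda^j\cdot y+u_j|+|\nu\cdot(y+u^J)|.$$

Put $u_j(y)=-\lambda^j\cdot y$. Take $R'\ge1$ large enough that (6) holds and $|u(y)|\le R'$ for $|y|\le R$. Apply Lemma 4 with tolerance $1/R'$.

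Moving from $u(y)$ to $u(y)+v$ raises the first term of $\Psi$ by $(|\nu|+2)\|v\|_1$. It lowers the rest of $\Psi+\rho$ by at most $(|\nu|+1)\|v\|_1$. Hence $u(y)$ is the minimizer, and

$$\widetilde W(y^0+\delta y)=\gamma\,[L(y)-|\nu'\cdot y|-\rho(y,u(y))].$$

Since $\rho(y,u(y))$ is convex, $\widetilde W$ has a kink with normal $\nu'$. Thus $\nu'\in N$.

(b) Choose $R'$ such that (6) holds with 2 in place of 1. By convexity, the minimum over $u$ is then attained in $|u|\le R'$.

On a bounded interval, a convex function is a uniform limit of functions $\text{const}+\sum_rw_r|s-c_r|$ with $w_r>0$. Linear terms are obtained by placing $c_r$ outside the interval. Each normal in $\bar N$ is a limit of normals in $N$. So, on the box $|y|\le R$, $|u|\le R'$, the function $\Psi$ is a uniform limit of gadgets plus constants.

Apply Lemma 4 to $W=0$ and to a sufficiently close gadget, with a sufficiently small tolerance. The function minimized in (7) then differs from $\Psi$ plus a constant by at most $\varepsilon/2$. Finally, divide all demands by $\delta$, multiply all fares by $\delta/\gamma$, and put $x^0=(C-Ay^0)/\delta$. By the homogeneity of (1), this removes $\delta$ and $\gamma$.

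(c) Choose $\eta\in\Lambda$ with $\eta_j=1$, and put $g(y)=-h(y)-\eta\cdot y$. This function is invariant under $\Lambda^\perp+\mathbb Re_j$. It therefore depends only on the projection of $y$ onto $\Lambda_0=\{\theta\in\Lambda:\theta_j=0\}$.

Polynomials are dense in the continuous functions on compact sets, and every polynomial is a linear combination of powers of linear forms (see Pinkus 2015). On a bounded interval, a univariate polynomial is the sum of an increasing Lipschitz function of $s$ and one of $-s$. Thus, on $|y|\le R$, we can approximate $g$ arbitrarily well by a sum $\sum_rg_r(\theta^r\cdot y)$, with $\theta^r\in\Lambda_0$ and each $g_r$ increasing and Lipschitz on $\mathbb R$.

Let $G_r'=g_r$. For $\tau>0$, define

$$\Psi(y,u)=\tfrac12(\eta\cdot y+u)^2+\frac1\tau\sum_rG_r\big(\theta^r\cdot y+\tau(\eta\cdot y+u)\big).$$

This function has the form in (b), with $J=\{j\}$ and normals $\eta$ and $\theta^r+\tau\eta$ in $\Lambda$. It is 1-strongly convex in $u$, and

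$$\partial_u\Psi(y,h(y))=-g(y)+\sum_rg_r\big(\theta^r\cdot y-\tau g(y)\big).$$

The right side is uniformly small for a good approximation and small $\tau$. By strong convexity, every near-minimizer of $\Psi(y,\cdot)$ is then close to $h(y)$. Apply (b) with a sufficiently small tolerance. Q.E.D.

**Remark 1.** Every period constructed in Lemmas 2 and 3 has demand for a single product. Suppose that only such periods are allowed in the definitions of $\mathcal W$, extension, and $N$. Then Theorem 2 remains true, with $|J|\le1$ in (a) and (b).

### 2.4. Generation of Kink Directions

For $|J|=1$, rule (9) is ordinary elimination of a variable. Larger sets $J$ arise because several limits are fixed before their demands are seen. The next three lemmas describe what the rule generates. They are proved in the appendix.

**Lemma 5.** *Let $\Lambda\subseteq\bar N$ be a subspace. Let $j,k,l$ be distinct coordinates, none identically zero on $\Lambda$, with $j$ and $k$ linearly independent on $\Lambda$. If $b\in\bar N$ and $b_j\ne0$, then $\Lambda+\mathbb Rb\subseteq\bar N$. This uses (9) only with $J=\{j,k,l\}$.*

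**Lemma 6.** *If the conflict graph is connected and some resource serves at least three products, then $\bar N$ contains the row space of $A$.*

**Lemma 7.** *Suppose that $A_j,A_k,A_l$ are distinct and all use resource $i$. There are resources $i',i''$ such that the submatrix with rows $i,i',i''$ and columns $j,k,l$ is invertible. If $P$ is the span of these three rows of $A$, then $\bar N$ contains the planes $\{\nu\in P:\nu_q=0\}$ for $q=j,k,l$. This uses (9) only with $|J|=1$.*

**Example 1.** Consider two legs, two fare classes on the first leg, and one through product. The rows are $a=(1,1,1)$ and $b=(0,0,1)$. Elimination gives $a-b=(1,1,0)$. Rule (9) with $J=\{1,2\}$ then gives $(a-b)-a-a=-(a+b)$. This is the normal of a kink along $x_1+x_2=\text{const}$. Near that kink the two legs are substitutes, although the only product linking them needs both.

## 3. Capacity Allocation in Network Revenue Management

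We return to model (1). Suppose that only product $j$ has demand in the current period. Adding $sA_j$ to the capacity then raises an interior optimal limit by $s$, as long as it stays interior. The next theorem shows that this accounting identity is the only restriction on such a limit that survives uniform approximation.

**Theorem 3 (Universality).** *Suppose that the conflict graph is connected, and let $R,\varepsilon>0$.*

(a) *Suppose that some resource serves at least three products. Let $j$ be any product, and let $h:\mathcal X\to\mathbb R$ be any continuous function with $h(x+sA_j)=h(x)+s$. There are an instance on $A$, a capacity vector $x^0$, and a number $u^0$ with the following property. For all $x\in\mathcal X$ with $|x|\le R$, every optimal first-period limit $u_j$ at $x^0+x$ satisfies*

$$|u_j-u^0-h(x)|\le\varepsilon.$$

(b) *Under the same assumption, let $\varphi:\mathcal X\to\mathbb R$ be a finite sum of convex functions of linear forms, for example any convex quadratic. There are an instance on $A$, a vector $x^0$, and an affine $L$ such that*

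$$|V_1(x^0+x)-L(x)+\varphi(x)|\le\varepsilon\qquad\text{for }x\in\mathcal X,\ |x|\le R. \tag{10}$$

(c) *With no assumption on the number of products per resource, (10) can be achieved for every convex $\varphi:\mathcal X\to\mathbb R$ after enough fare classes are added to one itinerary, that is, after enough copies of one column are appended to $A$.*

**Proof.** Every $x\in\mathcal X$ with $|x|\le R$ equals $-Ay$ for some $y$ in a fixed bounded set. In (a) and (b), Lemma 6 shows that $\bar N$ contains the row space. Part (a) is then Theorem 2(c) applied to $y\mapsto h(-Ay)$. Part (b) is Theorem 2(b) with $J=\emptyset$.

For (c), fix a product $j$. On the bounded set in question, approximate $\varphi$ by $\max_{r\le K}(m_r(x)+c_r)$, where the $m_r$ are linear and the numbers $m_r(A_j)$ are rational. The claim is unaffected by adding a linear function to $\varphi$ or multiplying it by a positive constant. We may therefore assume that $-m_r(A_j)=q_r-1$ for positive integers $q_r$.

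Choose $Q\ge\max\{2,q_1,\dots,q_K\}$. Enlarge $A$ so that it has $Q+1$ copies of column $j$, labeled $J=\{0,\dots,Q\}$. Lemma 6 applies to the enlarged matrix. Let $\lambda$ be one of its rows that equals one on $J$. Define $\ell^r$ by $\ell^r\cdot y=m_r(-Ay)$, and put $\nu^r=q_r\lambda-\ell^r$. Each $\nu^r$ lies in the row space and equals one on $J$. Hence

$$\begin{aligned}\Psi(y,u)={}&(\lambda\cdot y+u_0)+2\sum_{r=1}^K\big(c_r-\nu^r\cdot y-u_0-u_1-\dots-u_{q_r}\big)^+\\&+(2K+1)\sum_{q=1}^Q|\lambda\cdot y+u_q|\end{aligned}$$

has the form required in Theorem 2(b).

Replacing $u_q$ by $-\lambda\cdot y$ for all $q\ge1$ lowers $\Psi$ by at least $\sum_{q\ge1}|\lambda\cdot y+u_q|$. What remains is

$$\lambda\cdot y+u_0+2\sum_r(\ell^r\cdot y+c_r-u_0)^+.$$

This is coercive in $u_0$, so $\Psi$ is coercive in $u$, uniformly for bounded $y$. Its minimum is $\lambda\cdot y+\max_r(\ell^r\cdot y+c_r)$. Theorem 2(b) completes the proof. Q.E.D.

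Combining the positive and negative results gives the classification.

**Corollary 1.** *Suppose that the conflict graph is connected.*

(a) *A sign vector $\sigma$ that makes $W_t(\sigma\circ\,\cdot\,)$ supermodular for all instances and all $C$ exists if and only if the graph is bipartite. In that case these functions are $L^\natural$-concave.*

(b) *The limited sensitivity in Theorem 1(a) always holds if and only if no resource serves three products.*

(c) *Suppose that no resource serves three products and the graph is not bipartite. For every $j\ne k$, the optimal cumulative limit of $j$ rises with the bookings of $k$ in some instance and falls in another.*

(d) *Suppose that some resource serves three products. For any linearly independent $v,v'\in\mathcal X$, the difference*

$$V_1(x+v+v')-V_1(x+v)-V_1(x+v')+V_1(x)$$

*is positive for some instance and state, and negative for another.*

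**Proof.** (a) A bipartite graph has no triangle, so Theorem 1(b) gives sufficiency. Conversely, let $j$ and $k$ share resource $i$. By Lemma 2(d), some value function is locally an affine function minus $\alpha|a^i\cdot y-c|$. It has a negative cross difference in $(y_j,y_k)$, which forces $\sigma_j\sigma_k=-1$.

(b) Sufficiency is Theorem 1(a). If $j,k,l$ share resource $i$, apply Theorem 3(a) with $h(x)=x_i$. Raising $y_k$ and $y_l$ by one then lowers the cumulative limit of $j$ by nearly two.

(c) Let $\Sigma_{jk}=\{s\in\{-1,1\}:e_j-se_k\in\bar N\}$. This set is symmetric in $j,k$ and contains $-1$ when they are adjacent. Elimination gives $\Sigma_{jk}\Sigma_{kl}\subseteq\Sigma_{jl}$ for distinct $j,k,l$, so all these sets are nonempty by connectedness.

If they were all singletons, then $\sigma_1=1$ and $\sigma_k\in\Sigma_{1k}$ would define a bipartition. Hence one of them contains both signs, and by the inclusion all of them do. Apply Theorem 2(c) with $\Lambda=\mathbb R(e_j-se_k)$ and $h(y)=sy_k-y_j$, for $s=\pm1$.

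(d) Apply Theorem 3(b) with $\varepsilon<1/2$ and $\varphi=m^2$, where $m$ is linear, $m(v)=1$, and $m(v')=\pm1$. Q.E.D.

In case (d), if $A$ has rank at least two, no linear change of variables on $\mathcal X$ makes the value functions all supermodular or all submodular. In particular, none makes them all $L^\natural$-concave. Theorem 3(a) also rules out any finite bound on sensitivity. These conclusions apply to a generalized M-system with at least two resources as soon as one itinerary has two fare classes on sale together.

**Remark 2.** An instance with time-varying fares is also a fixed-fare instance with $T$ copies of each column, where the $t$th copy has demand only in period $t$. Our constructions therefore lie within the fixed-fare model of Chen et al. (2018), with the same itineraries and more fare classes.

## 4. Capacity Allocation with Sequential Requests

One might attribute Theorem 3 to the need to set several limits in advance. Call an instance *sequential* if only one product has demand in each period. By Lemma 1, this is equivalent to observing each batch of requests and then choosing how much of it to accept. Identical columns can be merged in this model, because fares may vary by period.

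**Theorem 4.** *Suppose that three distinct columns $A_j,A_k,A_l$ share a resource. Let $h:\mathbb R\to\mathbb R$ be continuous and let $R,\varepsilon>0$. There are a sequential instance, $x^0$, and $u^0$ such that, for $|s|\le R$, every optimal first-period limit of $j$ at $x^0-sA_l$ is within $\varepsilon$ of $u^0+h(s)$.*

**Proof.** Allow only sequential periods, as in Remark 1. By Lemma 7, $\bar N$ contains $\Lambda=\{\nu\in P:\nu_k=0\}$. This plane has a basis $\eta,\theta$ with $(\eta_j,\eta_l)=(1,0)$ and $(\theta_j,\theta_l)=(0,1)$. Apply Theorem 2(c) to $y\mapsto h(\theta\cdot y)-\eta\cdot y$, and set $y=se_l$. Q.E.D.

If no resource serves three distinct itineraries, Theorem 1 applies after merging columns. The boundary thus remains between two and three, with itineraries counted in place of products. For example, Theorem 4 applies to a line of three legs with local traffic and two overlapping two-leg itineraries.

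## 5. Assemble-to-Order Systems with Random Capacity

Now let $A$ be a 0–1 bill of materials with distinct columns and a connected conflict graph. The state $x$ lists component inventories. The firm orders $u$, receives $u\wedge\Xi_t$, observes demand, and assembles products. Unmet demand is lost. With ordering costs $c_t\ge0$, shortage costs $b_t\ge0$, holding costs $c^h\ge0$, and discount factor $\alpha$, the recursion is

$$\begin{aligned}f_t(x)&=\min_{u\ge0}E\big[c_t\cdot(u\wedge\Xi_t)+g_t(x+u\wedge\Xi_t,D_t)\big],\qquad f_{T+1}=0,\\ g_t(x,d)&=\min_{0\le w\le d,\;Aw\le x}\big\{b_t\cdot(d-w)+c^h\cdot(x-Aw)+\alpha f_{t+1}(x-Aw)\big\}.\end{aligned}$$

All capacities and demands are independent and finitely valued. This is the model of Chen et al. (2018, Section 4), with ordering and shortage costs allowed to vary by period.

If at most one product uses several components, the system is a generalized M-system, possibly with some products removed. Their Theorem 6(b) shows that $f_t$ is then $L^\natural$-convex, and that optimal order-up-to levels increase in $x$ with limited sensitivity. Its proof proceeds one period at a time and does not use stationary costs. There is no other such case.

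**Theorem 5.** *Suppose that at least two products each use more than one component, and let $R,\varepsilon>0$. Each of the following can be achieved by an instance with $c^h=0$ and $\alpha=1$.*

(a) *Let $i$ be any component and $h:\mathbb R^{m-1}\to\mathbb R$ any continuous function. There are $x^0$ and a constant $c$ such that, for $|x|\le R$, every optimal first-period order-up-to level of $i$ at $x^0+x$ is within $\varepsilon$ of $c+h(x_{-i})$.*

(b) *Let $\varphi$ be any convex quadratic on $\mathbb R^m$. There are $x^0$ and an affine $L$ such that $|f_1(x^0+x)-L(x)-\varphi(x)|\le\varepsilon$ for $|x|\le R$.*

**Proof.** We first adapt Section 2.3. Use the matrix $\tilde A=[A,\,-I]$, whose last $m$ columns represent receipts of components. We call the corresponding coordinates *order coordinates*. Allow two kinds of periods.

- In an assembly period, all capacities are zero and one product has demand. Its shortage cost acts as the fare.
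- In an ordering period, all demands are zero. Capacities act as the demands of the order coordinates, with fares $-c_t\le0$.

By Lemma 1, whose proof applies to both kinds, $f_t(C-\tilde Ay)$ is a constant minus the function $W_t(y)$ generated by (2). This function decreases in product coordinates and increases in order coordinates.

Signs enter Section 2.3 in four places.

1. In Lemma 2(b), a receipt is forced by setting its ordering cost to zero.
2. In Lemma 2(c), take $s$ equal to $M$ on product coordinates and zero on order coordinates. This works because $A$ has no zero row.
3. In Lemma 2(d), take $j$ to be a product that uses component $i$.
4. In Lemma 4, for an order coordinate $j$, use $G(0,R'e_j)\ge G(0,0)$. This gives $\kappa_j>0$, and hence a positive ordering cost.

Theorem 2 therefore holds whenever $J$ is a single product or a set of order coordinates.

Next, identify the normal $\tilde A^Tw$ with $w\in\mathbb R^m$. The rows of $\tilde A$ become the unit vectors. Order coordinate $i$ becomes $-w_i$, and product coordinate $j$ becomes $w\cdot A_j$. Rule (9) is unaffected by the sign of a coordinate. We claim that $\bar N$ contains every $w\in\mathbb R^m$.

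By connectedness, two multicomponent products $j,k$ share a component, which we label 1. Apply Lemma 7 to the distinct columns $e_1,A_j,A_k$, and label the two additional components 2 and 3. With $P=\operatorname{span}(e_1,e_2,e_3)$, we obtain

$$\operatorname{span}(e_2,e_3)\subseteq\bar N,\qquad\{w\in P:w\cdot A_j=0\}\subseteq\bar N.$$

By invertibility, $A_j$ has at least two ones in these three rows. The second plane therefore contains a vector $w$ with $w_1w_2w_3\ne0$. Apply (9) to $w$ at order coordinates 2 and 3, using $e_2+se_3$ and $e_3+s'e_2$. This gives

$$w_1e_1-s'w_3e_2-sw_2e_3\in\bar N\qquad\text{for all }s,s'.$$

Scaling and closure yield $P\subseteq\bar N$.

Now suppose that $\bar N$ contains the coordinate subspace of a proper subset $S\supseteq\{1,2,3\}$ of the components. Some product uses both a component $q\in S$ and a component $q'\notin S$. Eliminating that product coordinate gives $e_q-e_{q'}\in\bar N$. Lemma 5, applied to $q$ and two other order coordinates in $S$, adds $q'$ to $S$. This proves the claim.

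For (a), apply Theorem 2(c) to order coordinate $i$ and the target order quantity $h(x_{-i})-x_i$, where $x=-\tilde Ay$. Orders above the largest capacity are equivalent to ordering that capacity, which is not optimal by (8). Part (b) follows from Theorem 2(b) with $J=\emptyset$. Q.E.D.

Theorem 5 applies in particular to the W-system, which has two products, one common component, and two dedicated components. Without replenishment, this system has a bipartite conflict graph and is covered by Theorem 1(b). With replenishment under random capacity, each order-up-to level can depend on the other two inventories in an arbitrary continuous way.

## 6. Conclusion

We have classified the 0–1 networks on which the booking-limit and ATO recursions preserve monotonicity and limited sensitivity, when prices and distributions may vary over time. Beyond the structured cases, optimal policies approximate arbitrary continuous functions. A monotonicity or sensitivity theorem for those networks must therefore restrict the data.

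Our constructions use nonstationary prices and rare demands, and we give no bound on their horizons. They do not settle the classification for stationary data, for particular demand families such as Poisson arrivals, or for integer decisions. On a fixed matrix we approximate sums of concave functions of linear forms, whereas an arbitrary concave function requires additional fare classes in our proof. Whether those classes are necessary remains open.

## Appendix A. Proofs

**Proof of Lemma 5.** Scale $b$ so that $b_j=1$. By scaling and closure, it suffices to show that $b+\xi\in\bar N$ for every $\xi\in\Lambda$ with $\xi_k\ne0$. We first find $\mu,\lambda'\in\Lambda$ with

$$\mu_j=-1,\qquad\mu_k\ne0,\qquad\lambda'_l=1,\qquad\mu_l\lambda'_k=-\xi_k.$$

If coordinates $k$ and $l$ are independent on $\Lambda$, take any $\mu$ with $\mu_j=-1$ and $\mu_k\mu_l\ne0$, and prescribe $\lambda'_l$ and $\lambda'_k$ as required. If they are proportional, take $\mu$ with $(\mu_j,\mu_k)=(-1,-\xi_k)$ and any $\lambda'$ with $\lambda'_l=1$. Then $\mu_l\lambda'_k=\mu_k\lambda'_l=-\xi_k$.

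The vector $\lambda=(\mu-\mu_l\lambda'-\xi)/\mu_k$ lies in $\Lambda$ and has $\lambda_k=1$. Apply (9) to $\mu$, using $b,\lambda,\lambda'$ at coordinates $j,k,l$. The result is

$$\mu+b-\mu_k\lambda-\mu_l\lambda'=b+\xi.\qquad\text{Q.E.D.}$$

**Proof of Lemma 6.** Let $a$ be a row with at least three ones. If all rows equal $a$, Lemma 2(d) suffices. Otherwise, connectedness gives a row $b\ne a$ whose support meets that of $a$. Then $a$, $b$, and, by elimination, $a-b$ belong to $\bar N$. Put $P=\operatorname{span}(a,b)$.

Call $(a_q,b_q)$ the *type* of coordinate $q$. Coordinates of the same type agree on $P$. Two coordinates $j,j'$ in the support of $a$ have the same type. If this type is $(1,0)$, choose $k$ of type $(1,1)$. If it is $(1,1)$, choose $k$ with $a_k\ne b_k$.

The pair $(\nu_j,\nu_k)$ is a coordinate system on $P$. In these coordinates, let $\Sigma=\{s:(1,s)\in\bar N\}$. In each case, the vectors $a$, $b$, and $a-b$ show that $0,1\in\Sigma$. For $s,s',s''\in\Sigma$, rule (9) with $J=\{j,j'\}$ gives

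$$(1,s)-(1,s')-(1,s'')=-(1,\ s'+s''-s).$$

Hence $\Sigma$ contains all integers. With $J=\{j,k\}$, the rule gives

$$(1,s)-(1,s')-s(1,1)=-(s,s'),$$

so $s'/s\in\Sigma$ when $s\ne0$. Thus $\Sigma$ contains the rationals, and $P\subseteq\bar N$ by closure.

By connectedness, the remaining rows can be ordered so that the support of each meets that of an earlier row. Add them one at a time using Lemma 5. Its hypotheses can be met because the current subspace has dimension at least two and contains $a$, which has three nonzero coordinates. Q.E.D.

**Proof of Lemma 7.** The three columns have a common entry equal to one. Linear dependence would therefore make them collinear, which is impossible for distinct vertices of a cube. So row $i$ can be completed to an invertible $3\times3$ submatrix.

Use $(\nu_j,\nu_k,\nu_l)$ as coordinates on $P$, and let $f_1,f_2,f_3$ be the corresponding basis. Row $i$ is $a=f_1+f_2+f_3$. Each of the other two rows equals $f_p$ or $a-f_p$ for some $p$, and in the latter case elimination with $a$ gives $f_p$. By invertibility, the two indices $p$ differ. Two further eliminations from $a$ give the third basis vector.

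For $p\ne q$, let $\Sigma_{pq}=\{s:f_p-sf_q\in\bar N\}$, and let $r$ be the remaining index. Since $a-f_r\in\bar N$, each $\Sigma_{pq}$ contains $-1$. The elimination

$$(f_p-sf_q)+s(f_q-s'f_r)=f_p-ss'f_r$$

shows that $\Sigma_{pq}\Sigma_{qr}\subseteq\Sigma_{pr}$. Hence all six sets contain 1. It follows that they coincide in one set $\Sigma$, which is closed under multiplication. Exchanging $p$ and $q$ shows that $\Sigma$ contains the inverses of its nonzero elements.

Finally, $a-(f_1-sf_2)=f_3+(1+s)f_2$. So $s\in\Sigma$ implies $-(1+s)\in\Sigma$, and therefore $1+s\in\Sigma$. Thus $\Sigma$ contains the rationals. Closure and scaling give the three planes. Q.E.D.
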